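# Which Feller chains remain geometrically ergodic under roundoff error?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roberts, Rosenthal and Schwartz proposed uniform continuity of the logarithm of a drift function as a criterion for geometric ergodicity to survive small roundoff errors. We find the exact criterion, for ergodic weak Feller chains whose stationary distribution has full support in a metric space with compact closed balls. Every sufficiently fine rounding, deterministic or stochastic, leaves such a chain geometrically ergodic if and only if a worst-case drift inequality holds and the one-step transition laws overlap uniformly on some pair of open sets. The rounded chains then share a single convergence bound. In general the earlier criterion is neither necessary nor sufficient. For random walk Metropolis algorithms with a positive continuous target density and a proposal density bounded below near the origin, we show that it is both, taking the small set to be bounded. If the log target density is also uniformly continuous, it follows from geometric ergodicity alone.

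## 1. Introduction.

A Markov chain Monte Carlo algorithm is usually analysed on a continuous state space, and then run on a machine which rounds every new state. One would like to know when a proof of geometric ergodicity for the ideal chain says anything about the chain which is actually run.

Let $P$ be a Markov kernel on a metric space $\mathcal X$, with open balls $B(x,\delta)$. A *$\delta$-rounding* is a Borel map $h:\mathcal X\times[0,1]\to\mathcal X$ with $\operatorname{dist}(h(y,u),y)<\delta$ for all $y,u$. It is *deterministic* if it does not depend on $u$. We write $\mathcal H_\delta$ for the set of $\delta$-roundings. The rounded chain draws $y$ from $P(x,\cdot)$, draws an independent uniform $u$, and moves to $h(y,u)$:

$$P_h(x,A)=\int_{\mathcal X}\int_0^1\mathbf 1_A(h(y,u))\,du\,P(x,dy).\tag{1}$$

Put $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. A kernel $Q$ is *geometrically ergodic* if there are a probability measure $\pi'$, a number $\rho<1$ and a finite function $M$ with $\|Q^n(x,\cdot)-\pi'\|\le M(x)\rho^n$ for all $x$ and $n$.

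The deterministic model is due to Roberts, Rosenthal and Schwartz (1995), referred to below as RRS; we quote the technical report version throughout. They showed that arbitrarily small errors can make a geometrically ergodic chain transient. Their positive result starts from a geometrically ergodic $P$ with

$$PV\le\lambda V+b\mathbf 1_C,\qquad V\ge1,\quad\lambda<1,\tag{2}$$

where $C$ is *small*: $P^{n_0}(x,\cdot)\ge\nu$ on $C$, for some $n_0$ and some non-zero measure $\nu$. Their Theorem 7 asserts that if $\log V$ is uniformly continuous, then all sufficiently fine deterministic roundings which are $\phi$-irreducible are geometrically ergodic, with common drift and minorization constants. Their Theorem 11 adds weak convergence of the stationary distributions, when $P$ is strong Feller and $\log V$ is Lipschitz. They left open the question of when such a $V$ exists.

Breyer, Roberts and Rosenthal (2001) extended this approach to proportional errors. A general perturbation theory has since been developed by Shardlow and Stuart (2000), Ferré, Hervé and Ledoux (2013), Hervé and Ledoux (2014, 2020), Rudolf and Schweizer (2018), and Negrea and Rosenthal (2021); see Rudolf, Smith and Quiroz (2024) for a survey. These papers give sufficient conditions, often with explicit error bounds. Typical hypotheses are closeness of the kernels in an operator norm, Wasserstein contraction, or a drift condition assumed for the perturbed chain. We know of no earlier necessary and sufficient condition for robustness under roundoff.

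We give such a condition under the following assumption.

**(A)** Closed bounded subsets of $\mathcal X$ are compact. The kernel $P$ is weak Feller, i.e. it preserves bounded continuous functions. It has a stationary distribution $\pi$ which charges every non-empty open set, and $P^n(x,\cdot)\to\pi$ weakly for every $x$.

For a function $V$, put $V^\delta(y)=\sup_{z\in B(y,\delta)}V(z)$. This is lower semicontinuous, whatever $V$ is. Our two conditions concern *drift* and *overlap*.

**(D)** There are $\delta>0$, $\lambda<1$, $b<\infty$, a bounded Borel set $C$, and a Borel function $V\ge1$ which is bounded on bounded sets, such that
$$PV^\delta\le\lambda V+b\mathbf 1_C.\tag{3}$$

**(O)** There are non-empty open sets $U,U'$ and $\epsilon>0$ such that $\|P(x,\cdot)-P(x',\cdot)\|\le1-\epsilon$ for all $x\in U$ and $x'\in U'$.

Our main result, Theorem 11, says that under (A), **all sufficiently fine roundings of $P$ are geometrically ergodic if and only if (D) and (O) hold**. In that case they obey one common convergence bound. No irreducibility of the rounded chains is assumed, and no continuity of $V$. If $P$ has no atoms except at the current state, as for Metropolis–Hastings chains with a proposal density, the equivalence also holds for deterministic roundings alone.

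The harder direction is necessity. There we know only that each rounded chain converges at some rate of its own, and we must produce one drift function for all of them.

Condition (D) is implied by the hypothesis of RRS when $C$ is bounded or $n_0=1$, and is strictly weaker. Condition (O) has no counterpart in their Theorem 7, and we show that their statement fails without it. For random walk Metropolis algorithms, under the assumptions in the abstract, we answer their question about the existence of $V$ (Theorem 13). Assumption (A) is not made in their Theorem 7. Our results are also qualitative, and do not replace the explicit error bounds cited above.

Several ideas come from elsewhere. Worst-case inequalities like (3) appear in converse Lyapunov theorems for stochastic difference inclusions (Teel, Hespanha and Subbaraman, 2014). Condition (O) is a local version of the pseudo-small sets of Roberts and Rosenthal (2001). For countable Markov decision chains, Dekker, Hordijk and Spieksma (1994) relate geometric ergodicity to geometric recurrence, both taken uniformly over policies. For controlled diffusions, Arapostathis and Borkar (2010) deduce uniform stability from stability under each stationary control. Proposition 10 is a result of this last kind, for geometric rates.

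Section 2 presents two examples. Sections 3 and 4 prove sufficiency and necessity. Section 5 treats Metropolis algorithms, and Section 6 the stationary distributions.

## 2. Two examples.

Our first example shows that no condition on the drift function alone can be sufficient.

**Proposition 1.** *The random-scan Gibbs sampler for the uniform distribution on $[0,1]^2$ satisfies (A), is uniformly ergodic, and satisfies (2) with $V\equiv1$ and the small set $C=[0,1]^2$. Yet for every $\delta>0$ there is a deterministic $h\in\mathcal H_\delta$ for which $P_h$ is $\phi$-irreducible and has period two.*

**Proof.** The sampler chooses one coordinate at random and redraws it uniformly. It is weak Feller and $P^2(x,\cdot)\ge\frac12\pi$, which gives the first sentence.

Take an integer $m>\sqrt2/\delta$, and cut the square into $m^2$ equal cells, indexed by $0\le i,j<m$. In cell $(i,j)$ mark the points

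$$a_{ij}=\tfrac1m\big(i+\tfrac13,\,j+\tfrac13\big),\qquad b_{ij}=\tfrac1m\big(i+\tfrac23,\,j+\tfrac23\big).$$

Let $S$ be the set of points with at least one coordinate of the form $(i+\frac13)/m$. Let $h$ send a point of cell $(i,j)$ to $b_{ij}$ if it lies in $S$, and to $a_{ij}$ otherwise.

We have $P(a_{ij},S)=1$ and $P(b_{ij},S)=0$. After its first step the rounded chain therefore stays on the marked points, and alternates between the letters $a$ and $b$. Its cell index follows the random-scan Gibbs sampler on $\{0,\dots,m-1\}^2$, which is irreducible and aperiodic. So the chain on the marked points is irreducible with period two. ∎

**Remark.** This contradicts Theorem 7 of RRS as stated in their report. The gap is in their Lemma 3, which transfers aperiodicity and small sets to the rounded chain. Its argument for small sets is valid only when $n_0=1$. The example does not say that ordinary coordinatewise rounding harms the Gibbs sampler, only that a bound on the size of the errors does not protect it.

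The second example, together with Theorem 4 below, shows that uniform continuity of $\log V$ is not necessary either.

**Proposition 2.** *There is a strong Feller chain on $[0,\infty)$ which satisfies (A), (D) and (O), but which does not satisfy (2) for any small set $C$ and any $V$ with $\log V$ uniformly continuous.*

**Proof.** Let $\phi_0,\phi_1,\dots$ be a continuous partition of unity with $\phi_m(x)=1$ for $|x-m|\le\frac13$ and $\phi_m(x)=0$ for $|x-m|\ge\frac23$. Put $s(m)=m-2$ for even $m\ge2$, and $s(m)=2m^2$ for odd $m$. Let $\nu$ have density proportional to $e^{-x^3}$, and define

$$P(x,\cdot)=\phi_0(x)\nu+\sum_{m\ge1}\phi_m(x)\delta_{s(m)}.$$

This kernel is strong Feller, and (O) holds with $U=U'=[0,\frac13)$. From the integer $m$, the chain reaches $0$ in $T(m)$ steps, where $T(m)=m/2$ for even $m$ and $T(m)=m^2+1$ for odd $m$. The times at which it draws from $\nu$ form an aperiodic renewal process with finite mean. Hence it converges in total variation from every point, to a law dominating a multiple of $\nu$. This gives (A).

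Let $V=\sum_m2^{T(m)}\phi_m$ and $\delta=\frac13$. Then $V^\delta(m)=2^{T(m)}$ at each integer, and $V^\delta(y)\le2^{(y+1)^2+1}$ everywhere. So $\nu(V^\delta)<\infty$ and $PV^\delta\le\frac12V+\nu(V^\delta)\mathbf 1_{[0,1]}$, which is (D).

Suppose a finite function $W$ satisfies (2) with some small set. By Meyn and Tweedie (1993, Theorem 16.0.1), $\|P^n(x,\cdot)-\pi\|\le cW(x)\rho^n$ for some $c<\infty$ and $\rho<1$. For odd $m$ we have $P^{m^2}(m,\cdot)=\delta_2\ne\pi$, so $W(m)\ge c'\rho^{-m^2}$ with $c'>0$. A uniformly continuous function on $[0,\infty)$ grows at most linearly, so $\log W$ is not one. ∎

## 3. Sufficiency of the drift and overlap conditions.

We first control the rounded chains over a fixed number of steps.

**Lemma 3.** *Assume (A). Let $L$ be compact, and let $n\ge0$.*

*(a) Given $\delta_0,\eta>0$, there is a compact $L'$ such that for every $h\in\mathcal H_{\delta_0}$, the chain $P_h$ started in $L$ stays in $L'$ up to time $n$ with probability at least $1-\eta$.*

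*(b) If $f$ is bounded and continuous, then $\sup_{h\in\mathcal H_\delta}\sup_{x\in L}|P_h^nf(x)-P^nf(x)|\to0$ as $\delta\to0$.*

**Proof.** The family $\{P(x,\cdot):x\in L\}$ is a continuous image of $L$, so it is weakly compact and hence tight. The closed $\delta_0$-neighbourhood of a compact set is compact. This proves (a) for $n=1$, and induction gives the rest.

For $n=1$, part (b) follows from the same tightness and the uniform continuity of $f$ on compact sets. In general,

$$P_h^nf-P^nf=\sum_{j=0}^{n-1}P_h^j(P_h-P)P^{n-1-j}f .$$

Each $P^{n-1-j}f$ is bounded and continuous, so the claim follows from (a) and the case $n=1$. ∎

We shall also use the following observation. If $\|Q(x,\cdot)-Q(x',\cdot)\|\le1-c$ for all $x\in E$ and $x'\in E'$, then integration against $\mu\otimes\mu'$ gives

$$\|\mu Q-\mu'Q\|\le1-c\,\mu(E)\mu'(E')\tag{4}$$

for all probability measures $\mu,\mu'$.

**Theorem 4.** *Assume (A), (D) and (O), and let $V$ be as in (D). There are $\delta>0$, $\rho<1$ and $M<\infty$ such that, for every $h\in\mathcal H_\delta$, the kernel $P_h$ has a stationary distribution $\pi_h$, and*

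$$\sup_{|f|\le V}|P_h^nf(x)-\pi_h(f)|\le MV(x)\rho^n,\qquad x\in\mathcal X,\ n\ge0.\tag{5}$$

**Proof.** Let (3) hold with $\delta_0$. We may take $\lambda>0$ and $b\ge1$. Put $b'=b/(1-\lambda)$ and $R=8b'$. For $h\in\mathcal H_{\delta_0}$,

$$P_hV\le PV^{\delta_0}\le\lambda V+b\mathbf 1_C,\qquad P_h^nV\le\lambda^nV+b'.\tag{6}$$

All constants below are independent of $h$.

Choose $n_1$ with $\lambda^{n_1}R\le\frac12$. By (6), the chain started at $x$ avoids $C$ up to time $n_1$ with probability at most $\lambda^{n_1}V(x)$. By Lemma 3(a), there is a compact $L$ in which the chain started in $C$ stays for $n_1$ steps with probability at least $\frac12$. The strong Markov property gives

$$P_h^{n_1}(x,L)\ge\tfrac14\quad\text{whenever }V(x)\le R.\tag{7}$$

Take continuous $f,f':\mathcal X\to[0,1]$, not identically zero, which vanish outside $U$ and $U'$ respectively. Choose $a>0$ with $\pi(f)>2a$ and $\pi(f')>2a$. For each $(x,x')\in L\times L$ there is $k$ with $P^kf(x)>2a$ and $P^kf'(x')>2a$. These are open conditions, so by compactness we may always take $k\le n_2$, for a fixed $n_2$.

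By Lemma 3(b) there is $\delta\le\delta_0$ such that, for all $h\in\mathcal H_\delta$ and all such $x,x',k$, we have $P_h^k(x,U)\ge a$ and $P_h^k(x',U')\ge a$. Now apply (4) to $P$. Neither rounding nor further steps can increase total variation distance, so

$$\|P_h^{n_2+1}(x,\cdot)-P_h^{n_2+1}(x',\cdot)\|\le1-a^2\epsilon,\qquad x,x'\in L.$$

Put $N=n_1+n_2+1$, $Q=P_h^N$ and $\alpha=a^2\epsilon/16$. By (7) and (4), $\|Q(x,\cdot)-Q(x',\cdot)\|\le1-\alpha$ whenever $V(x),V(x')\le R$. By (6), $QV\le\frac12V+b'$.

We finish with the contraction argument of Hairer and Mattingly (2011). Put $\beta=\alpha/(2b')$ and $W=1+\beta V$, and let $\|\xi\|_W=\int W\,d|\xi|$ for signed measures $\xi$. With $s=V(x)+V(x')$,

$$\|Q(x,\cdot)-Q(x',\cdot)\|_W\le2\|Q(x,\cdot)-Q(x',\cdot)\|+\beta\big(\tfrac12s+2b'\big).$$

If $s\le R$, the right side is at most $2-\alpha+\frac12\beta s$. If $s>R$, it is at most $2+\frac34\beta s$, and $\beta s>4\alpha$. In both cases it is at most $\gamma(W(x)+W(x'))$, where $\gamma=1-\alpha/6$. Integrating against the positive and negative parts of $\xi$ gives $\|\xi Q\|_W\le\gamma\|\xi\|_W$ whenever $\xi(\mathcal X)=0$.

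The probability measures integrating $V$ are complete for $\|\cdot\|_W$, so $Q$ has a unique fixed point $\pi_h$ among them. Since $\pi_hP_h$ is also a fixed point, $\pi_h$ is stationary for $P_h$, and (6) gives $\pi_h(V)\le b'$. For $n=kN+j$ with $0\le j<N$,

$$\|P_h^n(x,\cdot)-\pi_h\|_W\le\gamma^k\big(2+\beta V(x)+2\beta b'\big).$$

This gives (5), with $\rho=\gamma^{1/N}$. ∎

The proof uses full support only to ensure that $\pi$ charges $U$ and $U'$.

**Remark.** Suppose (2) holds with $\log V$ uniformly continuous. Then $\sup V^\delta/V\to1$ as $\delta\to0$, so (3) holds for small $\delta$ with slightly larger constants. This is the calculation in Proposition 6 of RRS, and it gives (D) if $C$ is bounded.

If instead $C$ is unbounded but $P(x,\cdot)\ge\nu$ on $C$, start from (3) and take a ball $K$ with $\nu(K)>0$. Let $K'$ be its $\delta$-neighbourhood, and put $a=b/\nu(K)$ and $W=V+a\mathbf 1_{\mathcal X\setminus K'}$. Then

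$$PW^\delta\le\lambda V+b\mathbf 1_C+aP(\cdot,K^c)\le\lambda V+a\le\frac{\lambda+a}{1+a}\,W+a\mathbf 1_{K'},$$

so (D) holds again.

## 4. Necessity of the drift and overlap conditions.

Assumption (A) is in force throughout this section. We begin by showing that the mechanism of Proposition 1 is available whenever (O) fails. The category argument is of the kind used by Mycielski (1964).

**Proposition 5.** *If (O) fails, then for every $\delta>0$ there is a deterministic $h\in\mathcal H_\delta$ for which $P_h$ is not geometrically ergodic.*

**Proof.** The distance $\|P(x,\cdot)-P(x',\cdot)\|$ is the supremum of $Pf(x)-Pf(x')$ over continuous $f:\mathcal X\to[0,1]$, so it is lower semicontinuous. Hence the sets

$$F_k=\{(x,x'):\|P(x,\cdot)-P(x',\cdot)\|\le1-1/k\}$$

are closed. Since (O) fails, they have empty interior.

Let $U_1,U_2,\dots$ be a base of non-empty open sets, and consider the Polish space of pairs of sequences $(a,b)\in\prod_iU_i\times\prod_iU_i$. The maps $(a,b)\mapsto(a_i,b_j)$ are continuous and open, so the preimages of the $F_k$ are closed and nowhere dense. Baire's theorem gives dense sequences $(a_i)$ and $(b_j)$ such that $P(a_i,\cdot)$ and $P(b_j,\cdot)$ are mutually singular for all $i,j$.

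Choose Borel sets $S_{ij}$ with $P(a_i,S_{ij})=1$ and $P(b_j,S_{ij})=0$, and put $S=\bigcup_i\bigcap_jS_{ij}$. Then $P(a_i,S)=1$ and $P(b_j,S)=0$ for all $i,j$. In particular the two sequences have no point in common. Let $h(y)$ be the first $b_j$ in $B(y,\delta)$ if $y\in S$, and the first $a_i$ in $B(y,\delta)$ otherwise. The rounded chain alternates between the two sequences, so it does not converge in total variation. ∎

**Remark.** The function $P(\cdot,S)$ above is discontinuous. So every strong Feller chain satisfying (A) satisfies (O).

We turn to (D). We shall contradict geometric ergodicity through the following standard consequence of it.

**Lemma 6.** *Let $Q$ be geometrically ergodic with stationary distribution $\pi'$, and let $\pi'(A)>0$. There are $c<\infty$ and $\kappa<1$ such that the stationary chain avoids $A$ at all times $0,\dots,n$ with probability at most $c\kappa^n$, for every $n$.*

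**Proof.** By Meyn and Tweedie (1993, Chapter 15), or Roberts and Rosenthal (1997, Proposition 2.1), there are $W\ge1$ with $\pi'(W)<\infty$, and $c_0<\infty$, $\rho<1$, such that $\sup_{|f|\le W}|Q^nf-\pi'(f)|\le c_0\rho^nW$ holds $\pi'$-a.e.

Choose $\beta>0$ with $\kappa_0=\pi'(A^c)+\beta\pi'(W)<1$, and then $N$ with $(1+\beta)c_0\rho^N\le\kappa_0\beta$. The function $W'=1+\beta W$ satisfies $Q^N(W'\mathbf 1_{A^c})\le\kappa_0W'$ a.e. So the stationary chain avoids $A$ at times $N,2N,\dots,kN$ with probability at most $\kappa_0^k\pi'(W')$. ∎

Now fix $\delta>0$ and $x_0\in\mathcal X$. Partition $\mathcal X$ into non-empty Borel cells $D_i$ of diameter less than $\delta/2$, so that each bounded set meets finitely many cells. Put $N_i=\{z:\operatorname{dist}(z,D_i)<\delta/2\}$. A $\delta$-rounding may send all of $D_i$ to any one point of $N_i$.

Given a compact set $K$, let $I=\{i:D_i\cap K=\emptyset\}$. A *scheme outside $K$* is a finite set $J\subseteq I$ together with points $z_j\in N_j$, $j\in J$. For such a scheme $\sigma$, and $r>1$, define

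$$g_0^\sigma=1,\qquad g_{t+1}^\sigma(x)=\sum_{j\in J}P(x,D_j)\,g_t^\sigma(z_j),\qquad w^\sigma=\sum_{t\ge0}r^tg_t^\sigma .$$

Thus $g_t^\sigma(x)$ is the probability that the first $t$ draws fall in cells of $J$, when each such cell $D_j$ is rounded to $z_j$. We have

$$w^\sigma=1+r\sum_{j\in J}P(\cdot,D_j)\,w^\sigma(z_j).\tag{8}$$

**Lemma 7.** *If (D) fails, then for every compact $K$ and every $r>1$ there is a bounded set $B$ with $\sup_\sigma\sup_{z\in B}w^\sigma(z)=\infty$, where $\sigma$ ranges over schemes outside $K$.*

**Proof.** Suppose instead that $w^*=\sup_\sigma w^\sigma$ is bounded on bounded sets. Define an increasing sequence of Borel functions by

$$v_0=0,\qquad v_{n+1}=1+r\sum_{i\in I}P(\cdot,D_i)\sup_{N_i}v_n .$$

We claim that $v_n\le w^*$.

Take a finite $J\subseteq I$ and finite non-empty sets $A_j\subseteq N_j$, $j\in J$. Define $v_n^{J,A}$ by the same recursion, with $J$ and $A_j$ in place of $I$ and $N_j$. These functions increase with $J$ and the $A_j$, and by induction on $n$ their supremum is $v_n$. So it is enough to bound $v_n^{J,A}$, which we do by policy improvement (Howard, 1960).

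Among the finitely many schemes with index set $J$ and $z_j\in A_j$, choose $\sigma$ to maximize $\sum_jw^\sigma(z_j)$. Suppose that $w^\sigma(z_k')>w^\sigma(z_k)$ for some $k$ and some $z_k'\in A_k$. Let $\sigma'$ use $z_k'$, together with $z_j'=z_j$ for $j\ne k$. Put

$$\Gamma_{jl}=rP(z_j',D_l),\qquad\mathbf w=(w^\sigma(z_j))_j,\qquad\mathbf w'=(w^{\sigma'}(z_j'))_j .$$

By (8), $\mathbf 1+\Gamma\mathbf w\ge\mathbf w$, with strict inequality in coordinate $k$. Since $\mathbf w'=\sum_t\Gamma^t\mathbf 1$ is finite, $\Gamma^t\to0$. The iterates of $\mathbf w$ under $\mathbf v\mapsto\mathbf 1+\Gamma\mathbf v$ therefore increase to $\mathbf w'$, which contradicts the choice of $\sigma$.

So $w^\sigma(z_j)=\max_{A_j}w^\sigma$ for every $j$. Induction using (8) now gives $v_n^{J,A}\le w^\sigma\le w^*$, proving the claim.

The limit $v=\lim v_n$ is thus bounded on bounded sets, and

$$v=1+r\sum_{i\in I}P(\cdot,D_i)\sup_{N_i}v .$$

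Let $C=\bigcup_{i\notin I}N_i$, which is bounded. Put $V=1$ on $C$, and $V=rv$ elsewhere. On $D_i$ we have $V^{\delta/2}=1$ if $i\notin I$, and $V^{\delta/2}\le r\sup_{N_i}v$ if $i\in I$. Hence

$$PV^{\delta/2}\le1+(v-1)\le r^{-1}V+\big(\sup_Cv\big)\mathbf 1_C .$$

This is (D), a contradiction. ∎

We must also be able to steer the chain to the point where a scheme starts. Write $P^\circ(x,A)=P(x,A\setminus\{x\})$.

**Lemma 8.** *Suppose $\mathcal X$ has more than one point, and let $B$ be bounded. There are $N$ and $p\in(0,1]$ such that every $z\in B$ is the end of a sequence $x_0,x_1,\dots,x_\ell=z$, with $1\le\ell\le N$ and $P^\circ(x_{i-1},B(x_i,\delta))\ge p$ for each $i$.*

**Proof.** Write $x\to y$ if $P^\circ(x,B(y,\delta/2))>0$. This holds whenever $y\ne x$ lies in the support of $P(x,\cdot)$. Let $E$ be the set of points reached from $x_0$ by one or more arrows. It is non-empty, since otherwise $x_0$ would be absorbing and $\pi=\delta_{x_0}$.

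For $x\in E$, the support of $P(x,\cdot)$ lies in $E$. By the Feller property, $P(x,\overline E)=1$ for all $x\in\overline E$. Weak convergence gives $\pi(\overline E)=1$, so $E$ is dense.

Cover $\overline B$ by finitely many balls $B(y,\delta/2)$ with $y\in E$, and fix a path of arrows from $x_0$ to each centre. For $z\in B(y,\delta/2)$, use the path to $y$ with its last point replaced by $z$. Since $B(z,\delta)\supseteq B(y,\delta/2)$, the finitely many arrows used give the required $N$ and $p$. ∎

Call $P$ *diffuse* if $P(x,\{y\})=0$ whenever $y\ne x$. For a measure $\mu$ on $\mathcal X$, let $\bar\mu$ be its product with Lebesgue measure on $[0,1]$. Write $\mathbf P^h$ for the law of the chain $(X_j)$ with kernel $P_h$, started at $x_0$.

The next lemma says that, when (D) fails, a very slight change to any rounding produces a long excursion.

**Lemma 9.** *Suppose (D) fails. Let $h\in\mathcal H_\delta$, let $\mu$ be a finite measure, let $A$ be a bounded Borel set, and let $r>1$, $\eta>0$ and $m\ge1$. There are $h'\in\mathcal H_\delta$ and $n\ge m$ with*

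$$\bar\mu(h'\ne h)\le\eta,\qquad\mathbf P^{h'}(X_j\notin A\text{ for }n\le j\le2n)\ge r^{-6n}.$$

*If $P$ is diffuse and $h$ is deterministic, then $h'$ may be taken deterministic.*

**Proof.** Choose a compact $K$ which contains the $\delta$-neighbourhood of $A$ and has $\mu(K^c)\le\eta/2$. Take $B$ from Lemma 7. The space is unbounded, since (D) fails, so we may take $N$ and $p$ from Lemma 8. Fix $\theta>0$ with

$$N\theta\le1-r^{-1},\qquad N\theta\,\mu(\mathcal X)\le\eta/2 .$$

For any $G>0$, Lemma 7 gives $z\in B$ and a scheme $\sigma=(J,(z_j))$ outside $K$ with $w^\sigma(z)>G\sum_tr^{-t}$. So there is $t$ with

$$g_t^\sigma(z)>Gr^{-2t}.\tag{9}$$

As $g_t^\sigma\le1$, this forces $r^{2t}>G$. Fix $G$ so large that $(\theta p)^NG\ge r^3$, and that $n=\lfloor t/2\rfloor$ is necessarily at least $\max(m,N+1)$. Let $x_0,\dots,x_\ell=z$ be as in Lemma 8.

Consider the finite family of measures consisting of:

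- the measure $\mu$;
- the measures $\nu_i=P^\circ(x_{i-1},\,\cdot\cap B(x_i,\delta))$, for $1\le i\le\ell$;
- the measures $P(a,\,\cdot\cap D_j)$, for $j\in J$ and $a\in\{z\}\cup\{z_k:k\in J\}$.

We need disjoint Borel sets $F_1,\dots,F_\ell\subseteq\mathcal X\times[0,1]$ such that

$$\bar\nu(F_i)\le\theta\nu(\mathcal X)\ \text{ for every }\nu\text{ in the family},\qquad\bar\nu_i(F_i)=\theta\nu_i(\mathcal X).\tag{10}$$

In general we take $F_i=\mathcal X\times[(i-1)\theta,i\theta)$.

If $P$ is diffuse, we can choose sets not depending on $u$. Lyapunov's convexity theorem (see Dvoretzky, Wald and Wolfowitz, 1951) says that, given finitely many finite non-atomic measures and $\ell\theta\le1$, there are $\ell$ disjoint sets each carrying exactly the fraction $\theta$ of every measure. Apply it to the non-atomic parts of our measures, delete the countably many atoms from the resulting sets, and take products with $[0,1]$. Since the $\nu_i$ are non-atomic, (10) holds.

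Define $h'(y,u)$ by the first of the following rules which applies:

$$h'(y,u)=\begin{cases}x_i,&(y,u)\in F_i\text{ and }y\in B(x_i,\delta),\\ z_j,&y\in D_j\text{ with }j\in J,\\ h(y,u),&\text{otherwise.}\end{cases}$$

Then $h'\in\mathcal H_\delta$, and $h'$ is deterministic in the case claimed. It differs from $h$ only on $\bigcup_iF_i$ and on $K^c\times[0,1]$, so $\bar\mu(h'\ne h)\le\eta$.

By (10), $\mathbf P^{h'}(X_\ell=z)\ge(\theta p)^N$. From any $a\in\{z\}\cup\{z_k:k\in J\}$, the next draw $(y,u)$ lies in $(D_j\times[0,1])\setminus\bigcup_iF_i$ with probability at least

$$(1-N\theta)P(a,D_j)\ge r^{-1}P(a,D_j).$$

The next state is then $z_j$. This point is outside $A$, because it is within $\delta$ of a point outside $K$. So by (9), the states $X_{\ell+1},\dots,X_{\ell+t}$ all avoid $A$ with probability at least

$$(\theta p)^Nr^{-t}g_t^\sigma(z)\ge r^{3-3t}\ge r^{-6n}.$$

Since $\ell+1\le n$ and $2n\le\ell+t$, the lemma follows. ∎

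We now make infinitely many such changes, each too slight to undo the earlier ones.

**Proposition 10.** *If (D) fails, then for every $\delta>0$ there is $h\in\mathcal H_\delta$ for which $P_h$ is not geometrically ergodic. If $P$ is diffuse, $h$ may be taken deterministic.*

**Proof.** Put $A_k=B(x_0,k)$, $r_k=1+1/k$ and $h_0(y,u)=y$. We construct $h_k\in\mathcal H_\delta$ and $n_k\ge k$, for $k\ge1$, such that the event $E_k=\{X_j\notin A_k\text{ for }n_k\le j\le2n_k\}$ satisfies

$$\mathbf P^{h_k}(E_k)\ge c_k:=r_k^{-6n_k}.$$

Given $h_k$ and $n_k$, put $\gamma_k=\sum_{j<2n_k}P_{h_k}^jP(x_0,\cdot)$. Having completed stage $m\ge0$, obtain $h_{m+1}$ and $n_{m+1}\ge m+1$ by applying Lemma 9 to $h_m$, with

$$A=A_{m+1},\qquad r=r_{m+1},\qquad\eta=2^{-m},\qquad\mu=\sum_{k=1}^m2\gamma_k/c_k .$$

Let $h(y,u)$ be the eventual value of $h_m(y,u)$ if this sequence is eventually constant, and $y$ otherwise. Then $h\in\mathcal H_\delta$, and in the diffuse case $h$ is deterministic. For $k\ge1$,

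$$\bar\gamma_k(h\ne h_k)\le\sum_{m\ge k}\bar\gamma_k(h_{m+1}\ne h_m)\le\tfrac12c_k\sum_{m\ge k}2^{-m}\le\tfrac12c_k .$$

Run the chains for $h$ and $h_k$ with the same draws until they separate. They can separate by time $2n_k$ only if one of the first $2n_k$ draws of the $h_k$-chain falls in $\{h\ne h_k\}$. This has probability at most $\bar\gamma_k(h\ne h_k)$. Therefore

$$\mathbf P^h(E_k)\ge\tfrac12(1+1/k)^{-6n_k},\qquad k\ge1.\tag{11}$$

Suppose $P_h$ were geometrically ergodic. Its stationary distribution would charge some $A_{k_0}$. Comparing the chain at time $n_k$ with the stationary chain, and using Lemma 6, we would obtain

$$\mathbf P^h(E_k)\le M(x_0)\rho^{n_k}+c\kappa^{n_k},\qquad k\ge k_0,$$

with $\rho,\kappa<1$ independent of $k$. Since $n_k\to\infty$, this contradicts (11). ∎

Theorem 4 and Propositions 5 and 10 together give our main result.

**Theorem 11.** *Under (A), the following are equivalent.*

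*(i) For some $\delta>0$, the chain $P_h$ is geometrically ergodic for every $h\in\mathcal H_\delta$.*

*(ii) For some $\delta>0$, the bound (5) holds for all $h\in\mathcal H_\delta$, with the same $M<\infty$, the same $\rho<1$, and the same function $V\ge1$, bounded on bounded sets.*

*(iii) Conditions (D) and (O) hold.*

*If $P$ is diffuse, these are also equivalent to (i) restricted to deterministic roundings.*

**Remark.** The metric is at our disposal. On $\mathbf R^d$, the length metric with line element $|dx|/(1+|x|)$ has the usual topology and compact closed balls. Its balls of small radius $\delta$ about $y$ are comparable to Euclidean balls of radius $\delta(1+|y|)$. With this metric, Theorem 11 gives the exact criterion for errors of floating-point size, of the kind studied by Breyer, Roberts and Rosenthal (2001).

## 5. Log-Lipschitz drift functions and Metropolis algorithms.

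The chain of Proposition 2 is forced to make long jumps. For chains which can stay near their current position, (D) reduces to the condition of RRS.

**Proposition 12.** *Let $\mathcal X$ be a closed convex subset of $\mathbf R^d$, with the Euclidean metric, and suppose that*

$$\inf_xP(x,B(x,\eta))>0\quad\text{for every }\eta>0.\tag{12}$$

*Then (D) holds if and only if (2) holds for a bounded set $C$ and a function $V$ with $\log V$ Lipschitz. The same is true with "uniformly continuous" in place of "Lipschitz".*

**Proof.** The "if" statements were shown in the remark following Theorem 4. Conversely, assume (3), and let $c=\inf_xP(x,B(x,\delta/2))$. For $y\in B(x,\delta/2)$ we have $V^\delta(y)\ge V^{\delta/2}(x)$. Hence

$$cV^{\delta/2}\le PV^\delta\le(\lambda+b)V .$$

So $V(y)\le KV(x)$ whenever $|x-y|<\delta/2$, where $K=(\lambda+b)/c\ge1$.

If $|x-y|\ge\delta/2$, the segment from $x$ to $y$ can be cut into at most $4|x-y|/\delta$ pieces shorter than $\delta/2$. Thus $V(y)\le e^{\kappa|x-y|}V(x)$ for such pairs, with $\kappa=4\delta^{-1}\log K$. It follows that

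$$W(x)=\sup_yV(y)e^{-\kappa|x-y|}$$

satisfies $V\le W\le V^{\delta/2}$. Its logarithm is $\kappa$-Lipschitz, and $PW\le PV^\delta\le\lambda W+b\mathbf 1_C$. ∎

Condition (12) holds for every chain whose holding probabilities are bounded below. It also holds for the random walk Metropolis algorithm. This proposes $x+z$, with $z$ drawn from a symmetric density $q$, and accepts with probability $\alpha(x,z)=\min\{1,\pi(x+z)/\pi(x)\}$. Here $\pi$ also denotes the target density.

**Theorem 13.** *Let $P$ be the random walk Metropolis kernel on $\mathbf R^d$. Suppose that $\pi$ is positive and continuous, and that $q$ is bounded away from zero on some ball $B(0,r_0)$.*

*(a) All sufficiently fine deterministic roundings of $P$ are geometrically ergodic if and only if (2) holds with $C$ bounded and $\log V$ uniformly continuous. In that case $\log V$ may be taken Lipschitz, and all the statements of Theorem 11 hold.*

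*(b) If $\log\pi$ is uniformly continuous, the conditions in (a) hold if and only if $P$ is geometrically ergodic.*

**Proof.** The kernel is diffuse, and is weak Feller by dominated convergence. It is $\pi$-irreducible and aperiodic (Roberts and Tweedie, 1996, Theorem 2.2), hence Harris recurrent (Tierney, 1994, Corollary 2). So it converges from every point, and (A) holds.

For $x$ in a ball $U$ of radius $r_0/2$, the measures $P(x,\cdot)$ dominate a fixed multiple of Lebesgue measure on $U$. This gives (O). Also $P(x,B(x,\eta))\ge\int_{B(0,\eta)}q$, since a short proposal leaves the chain nearby whether or not it is accepted. This gives (12). Part (a) now follows from Theorem 11 and Proposition 12.

In (b), "only if" holds because the identity is a rounding. For the converse we smooth a drift function. Let $A$ be the closed unit ball, and $\tau=\min\{n\ge0:X_n\in A\}$. By Lemma 6 there is $r>1$ such that $V(x)=\mathbf E_x(r^\tau)$ is $\pi$-integrable. Off $A$ we have $PV=V/r$, so

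$$PV\le r^{-1}V+g,\qquad g=\mathbf 1_APV .$$

Since $\pi(PV)=\pi(V)<\infty$ and the density is locally bounded below, $V$ is locally Lebesgue integrable and $g$ is Lebesgue integrable.

Put $\omega=\sup\{|\log\pi(x)-\log\pi(y)|:|x-y|\le\eta\}$, where $0<\eta\le r_0/2$ is so small that

$$\lambda:=e^{2\omega}/r+2\omega<1 .$$

For $|v|\le\eta$ we have

$$\alpha(x+v,z)-2\omega\le\alpha(x,z)\le e^{2\omega}\alpha(x+v,z).$$

Apply the upper bound to the accepted moves and the lower bound to the rejected ones. This gives

$$P[V(\cdot+v)](x)\le e^{2\omega}PV(x+v)+2\omega V(x+v)\le\lambda V(x+v)+e^{2\omega}g(x+v).\tag{13}$$

Let $\varphi$ be a smooth probability density supported in $B(0,\eta)$, and put $W(x)=\int\varphi(v)V(x+v)\,dv$. Then $W$ is smooth and $W\ge1$. Averaging (13) yields

$$PW\le\lambda W+b\mathbf 1_C,\qquad C=\{|x|\le1+\eta\},\qquad b=e^{2\omega}\|\varphi\|_\infty\int g .$$

It remains to bound $\nabla\log W$ outside the compact set $C$. By uniform continuity of $\log\pi$, there is $c>0$ with $q(z)\alpha(y,z)\ge c$ for all $y$ and all $|z|<r_0$. If $x\notin C$ and $y\in B(x,\eta)$, then $y\notin A$, so

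$$V(y)\ge PV(y)\ge c\int_{B(y,r_0)}V\ge c\int_{B(x,\eta)}V .$$

Averaging over $y$ gives

$$W(x)\ge c\int_{B(x,\eta)}V\ge\frac{c\,|\nabla W(x)|}{\|\nabla\varphi\|_\infty}.$$

Hence $\log W$ is Lipschitz. ∎

Part (b) applies, for example, whenever $\nabla\log\pi$ is bounded. Any proof of geometric ergodicity for such an algorithm is then also a proof for all its sufficiently fine roundings.

## 6. The stationary distributions.

We finally recover the remaining conclusions of Theorems 7 and 11 of RRS, with (A), (D) and (O) in place of their hypotheses. In particular we do not need the strong Feller property, which Metropolis chains generally lack. The first part separates short times from long times, as in RRS and in Shardlow and Stuart (2000).

**Theorem 14.** *Assume (A), (D) and (O).*

*(a) For every bounded continuous $f$ and every bounded set $B$, as $\delta\to0$,*

$$\sup_{h\in\mathcal H_\delta}\,\sup_{n\ge0}\,\sup_{x\in B}|P_h^nf(x)-P^nf(x)|\to0,\qquad\sup_{h\in\mathcal H_\delta}|\pi_h(f)-\pi(f)|\to0 .$$

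*(b) For small $\delta$, the class $\{P_h:h\in\mathcal H_\delta\}$ is simultaneously geometrically ergodic in the sense of RRS. That is, each $P_h$ is irreducible, all satisfy (2) with the same $V,C,\lambda,b$, and there are $n_0$, $\eta>0$ and probability measures $\nu_h$ with $P_h^{n_0}(x,\cdot)\ge\eta\nu_h$ for all $x\in C$ and all $h\in\mathcal H_\delta$.*

**Proof.** The bound (5) applies to $P$ itself, with stationary distribution $\pi$. So for $n\ge k$ and small $\delta$,

$$|P_h^nf(x)-P^nf(x)|\le|P_h^kf(x)-P^kf(x)|+4\|f\|_\infty MV(x)\rho^k .$$

Choose $k$ to make the last term small on $B$, and apply Lemma 3(b) at times $0,\dots,k$. This proves the first limit in (a). Letting $n\to\infty$ gives the second.

For (b), irreducibility follows from (5), and the common drift condition is (6). By (a), there is $a>0$ with $\pi_h(U)\ge a$ and $\pi_h(U')\ge a$ for all sufficiently fine $h$. Put $m=\pi_hP$. By (4), $\|P(x,\cdot)-m\|\le1-a\epsilon$ for $x\in U$.

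Let $k(x,y)\in[0,1]$ be a jointly measurable density of $P(x,\cdot)\wedge m$ with respect to $m$. Put $g(y)=\int k(x,y)\,\pi_h(dx)$ and $\eta=a^2\epsilon/2$, so that $m(g)\ge2\eta$. By (5), there is $n$, independent of $h$, with $\|P_h^n(x,\cdot)-\pi_h\|\le\eta$ on $C$. For $x\in C$ we then have

$$P_h^nP(x,dy)\ge\Big(\int k(z,y)\,P_h^n(x,dz)\Big)m(dy)\ge(g(y)-\eta)^+\,m(dy).$$

The last measure does not depend on $x$, and has mass at least $\eta$. Rounding it by $h$ and normalizing gives $\nu_h$, with $n_0=n+1$. ∎
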